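# The Optimal Cost of Noise in Classical Shadows

Claude

*Autonomous unpublished manuscript*

## Abstract

Koh and Grewal [Quantum 6, 776 (2022)] showed that classical shadows survive a known noise channel, at the price of a sampling overhead of roughly the inverse squared readout fidelity. We determine the overhead that is actually necessary. For every channel it is $\Theta(1/\kappa)$, where $\kappa$ is a normalized purity of the noisy measurement. Random Clifford measurements attain it after a change in post-processing. The new bound is never worse than the old one, and it is exponentially better for local depolarizing noise, amplitude damping and coherent errors. Our lower bound matches it in all parameters for non-adaptive protocols with arbitrary unitaries. For all product channels and all Pauli channels, it also matches for adaptive protocols.

We then relax two assumptions on the noise. For Pauli noise, the optimal rate is attainable without a description of the channel. For gate-dependent Pauli noise, we give an unbiased estimator whose overhead is optimal for Clifford data up to a subpolynomial factor, and we show that a factor of this form is needed.

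## 1 Introduction

Many quantum experiments end with the estimation of a long list of expectation values, and the number of repetitions often decides whether the experiment is feasible. The classical shadows protocol of Huang, Kueng and Preskill [1] keeps this number logarithmic in the length of the list. It also allows the list to be chosen after the data have been taken.

Real measurements are noisy. Koh and Grewal [2] and Chen, Yu, Zeng and Flammia [3] showed how to remove the resulting bias, at a cost in samples that is typically exponential in the number of qubits. Their results are upper bounds for one estimator. They leave open how much of the cost is forced by the noise and how much comes from the estimator. This paper answers that question.

### 1.1 Main Ideas

#### 1.1.1 Review of Noisy Classical Shadows

Let $\rho$ be an $n$-qubit state and let $d=2^n$. In each round one applies a unitary $U$, a channel $\mathcal E$ acts, and a computational basis measurement returns $b\in\{0,1\}^n$. The estimator of [2] takes $U$ to be a random Clifford unitary and rescales the traceless part of $U^\dagger|b\rangle\langle b|U$. Its cost depends on

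$$\beta=\sum_b\langle b|\mathcal E(|b\rangle\langle b|)|b\rangle,\qquad \kappa_0=\Big(\frac{\beta-1}{d-1}\Big)^2 .$$

**Theorem 1.1** (Koh and Grewal [2], informal). *If $\kappa_0>0$, then $204B\log(2M/\delta)/(\kappa_0\varepsilon^2)$ samples suffice to estimate $M$ observables with $\operatorname{tr}(O_i^2)\le B$, with error $\varepsilon$ and failure probability $\delta$.*

#### 1.1.2 Our Contributions

The noisy device measures the effects $F_b=\mathcal E^*(|b\rangle\langle b|)$. We build the shadow from $F_b$ in place of $|b\rangle\langle b|$. The relevant parameters become

$$\gamma=\sum_{b:F_b\ne0}\frac{\operatorname{tr}(F_b^2)}{\operatorname{tr}F_b},\qquad \kappa=\frac{\gamma-1}{d-1}.$$

Every channel satisfies $\kappa\ge\kappa_0$.

**Theorem 1.2** (Informal version of Theorems 3.3 and 4.1). *For every channel with $\kappa>0$, the optimal non-adaptive sample complexity is*

$$\Theta\!\left(\frac{B}{\kappa\varepsilon^2}\Big(\min\Big\{\log M,\ d^2,\ \frac{dB}{\varepsilon^2}\Big\}+\log\frac1\delta\Big)\right),$$

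*provided that $B/\varepsilon^2$ exceeds an absolute constant. Random Clifford measurements attain it. Adaptivity does not help for product channels or Pauli channels. It does not help for any channel when $\log M\le\gamma B/\varepsilon^2$ or $B/\varepsilon^2\ge d$.*

If $\kappa=0$, the outcomes do not depend on $\rho$ and estimation is impossible. Our lower bounds concern the model of [2], in which each unitary acts on one copy without ancillas.

The next result removes the need to know the channel. It involves a parameter $\bar\kappa$ with $\kappa_0\le\bar\kappa\le\kappa$, which equals $\kappa$ for Pauli channels.

**Theorem 1.3** (Informal version of Theorem 5.1). *Suppose that $|0^n\rangle$ can be prepared and that only a lower bound $\kappa_*\le\bar\kappa$ is known. Then $O(B\log(M/\delta)/(\kappa_*\varepsilon^2))$ rounds suffice, including calibration.*

Finally, we let the noise depend on the Clifford circuit. The role of $\kappa$ is then played by $\mu$, the smallest mean squared attenuation of a Pauli operator.

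**Theorem 1.4** (Informal version of Theorem 6.1 and Proposition 6.4). *Under known gate-dependent Pauli noise,*

$$O\!\left(\frac{4^{\sqrt{\log_2(1/\mu)}}}{\mu}\cdot\frac{B\log(M/\delta)}{\varepsilon^2}\right)$$

*random Clifford measurements suffice. At high precision, every way of processing these data has overhead $\Omega(1/\mu)$. Some noise models force overhead $\Omega(2^{\sqrt{2\log_2(1/\mu)}}/\mu)$.*

We also sharpen the product-ensemble result of [2]. For Pauli observables, the cost per qubit of support falls from $3/\kappa_0$ to $3/\kappa$, evaluated on the single-qubit channel, and this base is optimal (Section 7).

### 1.2 Related Work

#### 1.2.1 Classical Shadows with Gate-Independent Noise

The overhead $1/\kappa_0$ of [2] also governs robust shadow estimation [3]. It reappears in the recent work of Hingane and Koh [4], who improve the constant for real observables. Nguyen [5] treats correlated readout errors. Our calibration experiment is the bit-flip averaging of Smith et al. [6].

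#### 1.2.2 Dual Frames

Our estimators for known noise are instances of the canonical dual frame of Scott [7], which Innocenti et al. [8] applied to shadows. Zhu [9] showed that the average purity of the effects, which is $\gamma/d$ here, controls the mean squared error of linear tomography. Thus neither the construction nor the purity parameter is ours. We add variance bounds that hold for every input state under the noise models above, and lower bounds that hold for arbitrary unitaries and arbitrary estimators.

#### 1.2.3 Lower Bounds

The noiseless non-adaptive problem is treated in [1]. Cotler, Gong and Kannan [10] study Pauli shadow tomography when noise acts before the protocol begins.

For unital noise, Liu et al. [11] bound the information that one measurement extracts from a noisy state 2-design by $\|\mathcal E^{\otimes2}(\mathrm{SWAP})\|_{\rm sp}$, and deduce exponential lower bounds for learning. This quantity has the same exponential rate as $\kappa$ for local depolarizing noise. It does not determine the overhead in general: it equals $1$ for independent bit flips.

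To handle adaptivity, we pass from mutual information to Fisher information through a log-Sobolev inequality. This method appears in Aras et al. [12], and Keskin et al. [13] applied it to noiseless tomography.

#### 1.2.4 Gate-Dependent Noise

Brieger et al. [14] bound the bias and variance of the standard estimator under general gate-dependent noise. Their variance bound contains the squared stabilizer norm of the observable, which can be exponential for a rank-one projector. Zhang et al. [15] remove the bias under gate-dependent Pauli noise by using circuit-dependent corrections. We know of no earlier nearly optimal variance bound for arbitrary gate-dependent Pauli noise.

## 2 Mathematical Preliminaries

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm sp}$ for the trace, Hilbert–Schmidt and spectral norms. The traceless part of $A$ is $A_0=A-\operatorname{tr}(A)\mathbb I/d$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,

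$$0<\delta\le\tfrac13,\qquad r=B/\varepsilon^2\ge1,\qquad \Lambda=\min\{\log M,\ d^2,\ dr\}.$$

### 2.1 Noisy Measurements

**Definition 2.1** (protocol). A protocol with $N$ samples draws a random seed and runs $N$ rounds. In round $t$ it chooses an $n$-qubit unitary $U_t$ from the seed and the earlier outcomes. It receives $b_t$ with probability $\operatorname{tr}(F_{b_t}U_t\rho U_t^\dagger)$. It is *non-adaptive* if the unitaries depend only on the seed.

Afterwards it is given Hermitian $O_1,\dots,O_M$ with $\operatorname{tr}(O_i^2)\le B$. For every state and every fixed list, it must estimate all $\operatorname{tr}(O_i\rho)$ within $\varepsilon$ with probability at least $1-\delta$.

Put $w_b=\operatorname{tr}F_b$ and $D_b=F_b/w_b-\mathbb I/d$. Outcomes with $w_b=0$ never occur, and we omit them. Then $\sum_bw_b=d$ and

$$\Pr[b\mid U]=w_b\big(1/d+\operatorname{tr}(D_bU\rho_0U^\dagger)\big).\tag{1}$$

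Define

$$\Gamma=\sum_b\frac{F_b^2}{w_b},\qquad W=\sum_bw_bD_b^2=\Gamma-\frac{\mathbb I}{d}.$$

We have $\operatorname{tr}W=\gamma-1=(d-1)\kappa$. Since $F_b^2\le w_bF_b$, we also have $0\le W\le\Gamma\le\mathbb I$, and so $0\le\kappa\le1$. For $\kappa>0$, let

$$s=\frac{\operatorname{tr}W}{\|W\|_{\rm sp}}\ \ge\ \max\{1,\gamma-1\}\ \ge\ \frac\gamma2.\tag{2}$$

Call $\mathcal E$ *balanced* if $\Gamma\propto\mathbb I$. In that case $s=d$.

The *error distribution* of $\mathcal E$ is $\nu(e)=d^{-1}\sum_x\langle x|F_{x\oplus e}|x\rangle$. With $u$ the uniform distribution on $\{0,1\}^n$, set

$$\bar\kappa=\frac d{d-1}\|\nu-u\|_2^2 .$$

**Claim 2.2.** *Unitary channels, Pauli channels and products of single-qubit channels are balanced. Pauli channels satisfy $\bar\kappa=\kappa$.*

*Proof.* A unitary channel has $\Gamma=\mathbb I$. A Pauli channel has $F_b=\sum_e\nu(e)|b\oplus e\rangle\langle b\oplus e|$, so $\Gamma=\|\nu\|_2^2\,\mathbb I$ and $\kappa=\bar\kappa$. On one qubit, $D_b^2\propto\mathbb I$. Finally, $\Gamma$ is multiplicative under tensor products. ∎

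### 2.2 Designs and Statistical Tools

**Lemma 2.3.** *Let $U$ be a uniformly random Clifford unitary, and let $G,D,X,Y$ be traceless and Hermitian. Then*

$$\mathbb E\,\operatorname{tr}(GUXU^\dagger)\operatorname{tr}(DUYU^\dagger)=\frac{\operatorname{tr}(GD)\operatorname{tr}(XY)}{d^2-1},$$

$$\mathbb E\,\operatorname{tr}(GUXU^\dagger)^2\operatorname{tr}(DUYU^\dagger)=\frac{2d\,\operatorname{tr}(G^2D)\operatorname{tr}(X^2Y)}{(d^2-1)(d^2-4)}\qquad(d\ge4).$$

*For $d=2$ the second expectation is zero.*

*Proof.* The Clifford group is a 3-design [16], so we may take $U$ Haar random and use the Weingarten formula [17]. By tracelessness, only permutations without fixed points contribute. At order two this leaves the transposition, with weight $1/(d^2-1)$. At order three it leaves the two 3-cycles, with total weight

$$2\,\mathrm{Wg}(\mathrm{id})+2\,\mathrm{Wg}((123))=\frac{2(d^2-2)+4}{d(d^2-1)(d^2-4)}.$$

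For $d=2$, a rotation by $\pi$ reverses the Bloch vectors of both $X$ and $Y$, so the cubic average vanishes. ∎

**Fact 2.4** (median of means [1]). *For i.i.d. samples of variance at most $v$, the median of $K$ independent means of $\lceil34v/\varepsilon^2\rceil$ samples each has error above $\varepsilon$ with probability at most $2e^{-K/2}$.*

**Fact 2.5** (testing). *If a test distinguishes $Q$ from $Q'$ with both error probabilities at most $\delta\le1/3$, then by data processing*

$$\mathrm{KL}(Q\|Q')\ge(1-2\delta)\log\tfrac{1-\delta}\delta\ge\tfrac16\log\tfrac1\delta.$$

**Fact 2.6** (log-Sobolev inequality [18]). *Under the uniform measure on the unit sphere of $\mathbb R^m$, $m\ge3$, every smooth $h>0$ satisfies*

$$\mathbb E\Big[h\log\frac h{\mathbb Eh}\Big]\le\frac1{2(m-1)}\,\mathbb E\frac{|\nabla h|^2}h\le\frac1m\,\mathbb E\frac{|\nabla h|^2}h .$$

## 3 Global Clifford Ensemble with Known Noise

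### 3.1 Generating the Classical Shadow

A *filter* is a family $G=(G_b)$ of traceless Hermitian operators. We equip filters with the inner product

$$\langle G,G'\rangle=\frac1{d-1}\sum_bw_b\operatorname{tr}(G_bG'_b).$$

The family $D=(D_b)$ is a filter, and $\langle D,D\rangle=\kappa$.

**Lemma 3.1.** *Let $U$ be a random Clifford unitary, let $b$ be the noisy outcome, and put $g=(d+1)\operatorname{tr}(G_bUO_0U^\dagger)$. For every state,*

$$\mathbb E g=\langle G,D\rangle\operatorname{tr}(O_0\rho),\qquad \mathbb E g^2\le3\langle G,G\rangle\operatorname{tr}(O_0^2).$$

*For $d=2$, we have exactly $\mathbb Eg^2=\frac32\langle G,G\rangle\operatorname{tr}(O_0^2)$.*

*Proof.* Insert (1) and apply Lemma 2.3. The term $1/d$ contributes nothing to the mean, and the other term gives the stated value.

In the second moment, the term $1/d$ contributes $\frac{d+1}d\langle G,G\rangle\operatorname{tr}(O_0^2)$. For $d=2$ there is nothing else. For $d\ge4$ the remainder is

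$$\frac{2d(d+1)^2}{(d^2-1)(d^2-4)}\sum_bw_b\operatorname{tr}(G_b^2D_b)\operatorname{tr}(O_0^2\rho_0).$$

A traceless Hermitian $A$ has $\|A\|_{\rm sp}^2\le(1-1/d)\operatorname{tr}(A^2)$. Hence $|\operatorname{tr}(A^2\tau_0)|\le\frac{d-2}d\operatorname{tr}(A^2)$ for every state $\tau$. Apply this with $\tau=F_b/w_b$ and with $\tau=\rho$. The total coefficient of $\langle G,G\rangle\operatorname{tr}(O_0^2)$ is then at most

$$\frac{d+1}d\Big(1+\frac{2(d-2)}{d+2}\Big)=\frac{3d^2+d-2}{d^2+2d}\le3.\qquad∎$$

By Cauchy–Schwarz, the ratio $\langle G,G\rangle/\langle G,D\rangle^2$ is smallest at $G=D$. We therefore define the classical shadow by

$$\hat\rho=\frac{\mathbb I}d+\frac{d+1}\kappa\,U^\dagger D_bU.\tag{3}$$

We will also use simpler filters. For a real function $h$ on $\{0,1\}^n$ with sum zero, let $G^h_b=\sum_eh(e)|b\oplus e\rangle\langle b\oplus e|$. The definitions give

$$\langle G^h,G^h\rangle=\frac d{d-1}\|h\|_2^2,\qquad\langle G^h,D\rangle=\frac d{d-1}\,h\cdot(\nu-u).\tag{4}$$

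The estimator of [2] corresponds to $h=\mathbf 1_0-u$, where $\mathbf 1_0$ is the indicator of $0^n$.

**Claim 3.2.** $\kappa_0\le\bar\kappa\le\kappa$.

*Proof.* We have $(\mathbf 1_0-u)\cdot(\nu-u)=(\beta-1)/d$ and $\|\mathbf 1_0-u\|_2^2=(d-1)/d$, so Cauchy–Schwarz gives the first inequality. For $h=\nu-u$, both quantities in (4) equal $\bar\kappa$. Cauchy–Schwarz for filters then gives $\bar\kappa^2\le\bar\kappa\kappa$. ∎

### 3.2 Sample Complexity

**Theorem 3.3.** *Let $\kappa>0$. The shadow (3) is unbiased, and $\operatorname{Var}[\operatorname{tr}(O\hat\rho)]\le3\operatorname{tr}(O_0^2)/\kappa$. Random Clifford measurements solve the task of Definition 2.1 with*

$$N=\Big\lceil\frac{102B}{\kappa\varepsilon^2}\Big\rceil\Big\lceil2\log\frac{2M}\delta\Big\rceil$$

*samples. They also solve it with $O\big(\frac r\kappa(\Lambda+\log\frac1\delta)\big)$ samples.*

*Proof.* Lemma 3.1 with $G=D/\kappa$ gives the mean and the variance. Fact 2.4 and a union bound give the first sample bound.

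For the second, it remains to give a bound independent of $M$. We use a covering argument of the kind common in tomography [19]. Let $\eta=r^{-1/2}$ and $k=\min\{d,\lceil16r\rceil\}$. Let $\mathcal R$ be the set of Hermitian operators of rank at most $k$ with $\|R\|_2\le1$.

Each $R\in\mathcal R$ is specified by a $d\times k$ isometry and a vector of $k$ eigenvalues. Take $1/12$-nets for these, in spectral and Euclidean norm respectively. This gives a $1/4$-net $\mathcal N\subset\mathcal R$ of size at most $25^{2dk+k}$.

Estimate every element of $\mathcal N$ within $\eta/8$. By the first bound, this takes $O(\frac r\kappa(dk+\log\frac1\delta))$ samples. Choose a state $\tilde\rho$ that agrees with all the estimates within $\eta/8$. On success such a state exists, since $\rho$ is one.

Let $Y=\tilde\rho-\rho$ and $y=\max_{R\in\mathcal R}\operatorname{tr}(RY)$. The difference between $R$ and its nearest net point has rank at most $2k$, so it is a sum of two elements of $\frac14\mathcal R$. Thus $y\le\eta/4+y/2$, which gives $y\le\eta/2$.

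Now $y^2$ is the sum of the $k$ largest squared eigenvalues of $Y$. If $k<d$, the remaining squared eigenvalues sum to at most $\|Y\|_1^2/k\le\eta^2/4$. Hence $\|Y\|_2\le\eta$, and $\operatorname{tr}(O\tilde\rho)$ is $\varepsilon$-accurate for every admissible $O$. ∎

### 3.3 Examples

Suppose the same single-qubit channel acts on every qubit. Then $\beta=\beta_1^n$ and $\gamma=\gamma_1^n$. In the examples below, the old and new overheads grow as $(4/\beta_1^2)^n$ and $(2/\gamma_1)^n$.

| Single-qubit channel | $\beta_1$ | $\gamma_1$ | Base in [2] | Optimal base |
|---|---|---|---|---|
| Depolarizing, parameter $0<f<1$ | $1+f$ | $1+f^2$ | $4/(1+f)^2$ | $2/(1+f^2)$ |
| Amplitude damping, survival probability $0<p<1$ | $1+p$ | $2/(2-p)$ | $4/(1+p)^2$ | $2-p$ |
| Rotation $e^{-i\theta X/2}$, $0<\theta<\pi/2$ | $1+\cos\theta$ | $2$ | $4/(1+\cos\theta)^2$ | $1$ |

The optimal base is strictly smaller in every row, although in the first two rows the bases agree to first order in the error rate.

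For a correlated example, let the error string be uniform on a set of $K\le d/2$ strings that contains $0^n$. Then $1/\kappa_0=\Theta(K^2)$, while $1/\kappa=\Theta(K)$. For global depolarizing noise, $\kappa=\kappa_0=f^2$, so the overhead in [2] is already optimal.

## 4 Lower Bounds

**Theorem 4.1.** *There are absolute constants $c,r_0>0$ such that the following hold whenever $\kappa>0$ and $r\ge r_0$.*

1. *Every non-adaptive protocol has $N\ge c\frac r\kappa(\Lambda+\log\frac1\delta)$.*
2. *Every protocol has $N\ge c\frac r\kappa(\min\{\Lambda,sr\}+\log\frac1\delta)$.*
3. *The bound in part 1 holds for every protocol if $\mathcal E$ is balanced, or $\log M\le\gamma r$, or $r\ge d$.*

We treat the two summands separately.

### 4.1 Dependence on the Failure Probability

**Lemma 4.2.** *If $r\ge100$, every protocol has $N\ge r\log(1/\delta)/(300\kappa)$, even for $M=1$.*

*Proof.* Let $a=5/\sqrt r\le1/2$. For a pure state $\phi$, compare $\mathbb I/d$ with $\rho_\phi=(1-a)\mathbb I/d+a\phi$. The expectations of $\sqrt B\,\phi$ in these states differ by at least $5\varepsilon/2$. So the protocol distinguishes the transcript laws $Q_0$ and $Q_\phi$.

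Since $\rho_\phi\ge\mathbb I/(2d)$, the inequality $\mathrm{KL}\le\chi^2$ and the chain rule give

$$\mathrm{KL}(Q_0\|Q_\phi)\le2da^2\sum_t\mathbb E_{Q_0}\sum_bw_b\operatorname{tr}(D_bU_t\phi U_t^\dagger)^2 .$$

The law $Q_0$ does not depend on $\phi$. Averaging over Haar-random $\phi$ therefore replaces the squared trace by $\operatorname{tr}(D_b^2)/(d(d+1))$. Hence some $\phi$ has $\mathrm{KL}(Q_0\|Q_\phi)\le2a^2\kappa N=50\kappa N/r$. Apply Fact 2.5. ∎

### 4.2 Dependence on the Number of Observables

Let $\psi$ be a uniformly random unit vector in $\mathbb C^d\otimes\mathbb C^k$, and let $\sigma$ be its reduced state on $\mathbb C^d$. Put

$$\rho_\psi=\tfrac12(\mathbb I/d+\sigma),\qquad q=\min\{d,k\}.$$

The first lemma, proved in Appendix A.1, shows that independent draws are well separated.

**Lemma 4.3.** *We have $\mathbb E\|\sigma_0\|_{\rm sp}^2\le C/(kq)$. There are absolute constants $c_1,C_1>0$ such that independent copies $\sigma,\sigma'$ satisfy*

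$$\Pr\big[\|\sigma-\sigma'\|_2\le c_1/\sqrt k\big]\le C_1e^{-c_1dq}.$$

Run a protocol on $\rho_\psi$. Let $T$ be its transcript, including the seed, and let $\mathsf I=I(\psi;T)$ be the mutual information.

**Lemma 4.4.** *With $W_t=U_t^\dagger WU_t$,*

$$\mathsf I\le\frac1k\sum_{t=1}^N\mathbb E\operatorname{tr}(\sigma W_t)\le\frac{2\kappa N}k\Big(1+\frac{\mathsf I}{sk}\Big).\tag{5}$$

*Proof.* The seed is independent of $\psi$, so it suffices to prove the first inequality for a fixed seed. The probability of the outcomes $y=(b_1,\dots,b_N)$ is $Q_\psi(y)=\prod_tp_{t,b_t}(\psi)$, where

$$p_{t,b}(\psi)=w_b\Big(\frac1d+\frac12\langle\psi|U_t^\dagger D_bU_t\otimes\mathbb I|\psi\rangle\Big)\ge\frac{w_b}{2d}.$$

Apply Fact 2.6 with $m=2dk$ to each function $\psi\mapsto Q_\psi(y)$, and sum over $y$. This gives

$$\mathsf I\le\frac1{2dk}\,\mathbb E\Big|\sum_t\nabla\log p_{t,b_t}\Big|^2=\frac1{2dk}\sum_t\mathbb E\sum_b\frac{|\nabla p_{t,b}|^2}{p_{t,b}}.$$

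The cross terms vanish because, given $\psi$ and the past, the $t$-th summand has mean $\sum_b\nabla p_{t,b}=0$.

The spherical gradient of $p_{t,b}$ is a projection of its Euclidean gradient $w_b(U_t^\dagger D_bU_t\otimes\mathbb I)\psi$. So the sum over $b$ is at most $2d\operatorname{tr}(\sigma W_t)$. This proves the first inequality.

For the second, write $\sigma=\Xi\Xi^\dagger/\|\Xi\|_2^2$, where $\Xi$ is a $d\times k$ standard complex Gaussian matrix. The norm and direction of $\Xi$ are independent, so $\sigma=\mathbb E[\Xi\Xi^\dagger\mid\psi]/(dk)$. Take $\lambda=dk/(2\|W\|_{\rm sp})$. Jensen's inequality and the bound $-\log(1-x)\le2x$ on $[0,\frac12]$ give

$$\log\mathbb E\,e^{\lambda\operatorname{tr}(\sigma W)}\le-k\log\det\Big(\mathbb I-\frac{\lambda W}{dk}\Big)\le\frac{2\lambda\operatorname{tr}W}d\le2\lambda\kappa .$$

The same bound holds for every unitary conjugate of $W$.

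The transcript determines $W_t$. Apply the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ to the posterior $P$ and the prior $P'$ of $\psi$, and average over $T$. We obtain

$$\mathbb E\operatorname{tr}(\sigma W_t)\le2\kappa+\frac{\mathsf I}\lambda\le2\kappa\Big(1+\frac{\mathsf I}{sk}\Big).\qquad∎$$

*Proof of Theorem 4.1.* Take $r_0=\max\{100,16/c_1^2\}$ and $k=\lfloor c_1^2r/16\rfloor$, so that $k=\Theta(r)$. If $\Lambda$ is below a suitable absolute constant, Lemma 4.2 proves the theorem. Otherwise, the integer

$$m=\big\lfloor\min\{\sqrt M,\ e^{c_1dq}/(6C_1)\}\big\rfloor$$

satisfies $m\ge16$ and $\log m\ge c\Lambda$.

Draw $\psi_1,\dots,\psi_m$ independently and write $\rho_j=\rho_{\psi_j}$. Run the protocol on $\rho_J$, where $J$ is a uniform index. Give it the list

$$O_{ij}=\sqrt B\,\frac{\rho_i-\rho_j}{\|\rho_i-\rho_j\|_2}\qquad(i<j),$$

padded with zeros to length $M$.

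By Lemma 4.3, with probability at least $5/6$ we have $\sqrt B\|\rho_J-\rho_j\|_2>2\varepsilon$ for all $j\ne J$. If the protocol also succeeds, then $\rho_J$ is the only candidate within $\varepsilon$ of all the estimates. So $J$ can be recovered with probability at least $1/2$. By Fano's inequality,

$$\mathsf I=I(J,\psi_1,\dots,\psi_m;T)\ge I(J;T\mid\psi_1,\dots,\psi_m)\ge\tfrac12\log m-\log2\ge c\Lambda .$$

We now combine this with (5). In each case, Lemma 4.2 supplies the term $\log(1/\delta)$.

For a non-adaptive protocol, $W_t$ is independent of $\sigma$. Hence $\mathbb E\operatorname{tr}(\sigma W_t)=\operatorname{tr}(W)/d\le\kappa$, and $N\ge k\mathsf I/\kappa$. This proves part 1.

For any protocol, rearranging (5) gives $N\ge\frac k{4\kappa}\min\{\mathsf I,sk\}$. This proves part 2.

The first two cases of part 3 follow from part 2, using $s=d$ and (2) respectively. If $r\ge d$, then $k,q\ge cd$, and Lemma 4.3 gives $\mathbb E\|\sigma\|_{\rm sp}\le C/d$. Therefore $\mathbb E\operatorname{tr}(\sigma W_t)\le\operatorname{tr}(W)\,\mathbb E\|\sigma\|_{\rm sp}\le C\kappa$, and $N\ge ck\mathsf I/\kappa$. ∎

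## 5 Global Clifford Ensemble with Unknown Noise

As in [3], assume that $|0^n\rangle$ can be prepared. A *calibration round* applies $X^x$ to this state for a uniform string $x$, obtains the noisy outcome $b$, and records $e=b\oplus x$. The string $e$ has law $\nu$.

We do not need to learn $\nu$ accurately. By Lemma 3.1, an imperfect filter multiplies the expectations of all traceless observables by one scalar, and that scalar can be measured separately.

**Theorem 5.1.** *Let $\mathcal E$ be any channel, of which only a bound $0<\kappa_*\le\bar\kappa$ is known. Let $A\in[\varepsilon,\sqrt B]$ bound the spectral norms of the traceless parts of the observables; $A=\sqrt B$ always works. Then the estimation task can be solved with*

$$O\Big(\frac{A^2\log(1/\delta)}{\kappa_*\varepsilon^2}\Big)\ \text{calibration rounds and}\quad O\Big(\frac{B\log(M/\delta)}{\kappa_*\varepsilon^2}\Big)\ \text{copies of }\rho .$$

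*Proof.* There are three steps. Each uses fresh data and fails with probability at most $\delta/3$.

*Step 1: learn a filter.* Let $\hat\nu$ be the empirical distribution of

$$K=\big\lceil8\big(1+\sqrt{\log(3/\delta)}\big)^2/\kappa_*\big\rceil$$

calibration strings. We have $\mathbb E\|\hat\nu-\nu\|_2\le K^{-1/2}$, and changing one string changes this norm by at most $\sqrt2/K$. By McDiarmid's inequality, $\|\hat\nu-\nu\|_2\le\sqrt{\kappa_*/8}$ except with probability $\delta/3$.

Condition on this event, and put $h=\hat\nu-u$ and $v=\nu-u$. Since $\|v\|_2^2\ge\bar\kappa/2$, we have $\|h-v\|_2\le\|v\|_2/2$. Consequently

$$2h\cdot v\ge\|h\|_2^2+\tfrac34\|v\|_2^2\ge\sqrt3\,\|h\|_2\|v\|_2 .$$

By (4), the gain $a=\langle G^h,D\rangle$ is positive and

$$\langle G^h,G^h\rangle\le\frac{4a^2}{3\bar\kappa}.\tag{6}$$

*Step 2: measure the gain.* For a fresh $e\sim\nu$, the variable $\frac d{d-1}h(e)$ has mean $a$ and second moment at most $2\langle G^h,G^h\rangle$. By (6) and Fact 2.4, the stated number of calibration rounds gives $\hat a$ with $|\hat a-a|\le a\varepsilon/(4A)$.

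*Step 3: estimate.* By Lemma 3.1, (6) and Fact 2.4, the stated number of copies gives estimates $\hat y_i$ within $a\varepsilon/4$ of $a\operatorname{tr}((O_i)_0\rho)$ for all $i$. Output $\operatorname{tr}(O_i)/d+\hat y_i/\hat a$. Since $\hat a\ge3a/4$, the error is at most $(a\varepsilon/4+a\varepsilon/4)/(3a/4)<\varepsilon$.

The unknown $a$ cancels from the sample sizes in Steps 2 and 3. ∎

The filter needs no table of size $d$. If $e_1,\dots,e_K$ are the strings from Step 1, then

$$g=\frac{d+1}K\sum_{j=1}^K\langle b\oplus e_j|UO_0U^\dagger|b\oplus e_j\rangle ,$$

which is an average of $K$ ordinary shadow evaluations.

The covering argument of Theorem 3.3 applies here too. So for Pauli noise, with $\kappa_*=\Theta(\kappa)$, we reach the lower bound of Theorem 4.1 without a description of the channel.

## 6 Global Clifford Ensemble with Gate-Dependent Noise

Now let each Clifford unitary $U$ have its own known error distribution $\nu_U$, so that

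$$\Pr[b\mid U]=\sum_e\nu_U(e)\langle b\oplus e|U\rho U^\dagger|b\oplus e\rangle .$$

This covers an arbitrary Pauli channel after each gate of a Clifford circuit for $U$, because the errors can be propagated to the end. We assume no relation between the different $\nu_U$.

### 6.1 Classical Shadow

Below, $P$ ranges over the non-identity Pauli strings. Let $\mathcal S_U$ be the set of those for which $UPU^\dagger$ is diagonal. Each $P$ lies in $\mathcal S_U$ with probability $1/(d+1)$. Define

$$\chi_P(U,b)=\langle b|UPU^\dagger|b\rangle,\qquad\tilde\chi_P(U,b)=\sum_e\nu_U(e)\chi_P(U,b\oplus e).$$

If $UPU^\dagger=\pm Z^z$, then $\tilde\chi_P=\lambda_U(P)\chi_P$, with attenuation $\lambda_U(P)=\sum_e\nu_U(e)(-1)^{z\cdot e}$. If $P\notin\mathcal S_U$, both functions vanish.

Write $\mathbb E_b$ for the average over uniform $b$, and $\mathbb E_0$ for the average over uniform $U$ and $b$. The functions $1$ and $\tilde\chi_P$ are pairwise orthogonal under $\mathbb E_0$. Put

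$$\mu_P=(d+1)\,\mathbb E_0\tilde\chi_P^2=\mathbb E[\lambda_U(P)^2\mid P\in\mathcal S_U],\qquad\mu=\min_P\mu_P,\qquad\ell=\log_2\frac1\mu .$$

For gate-independent Pauli noise, Parseval's identity gives $\mu_P=\kappa$ for all $P$. The density of the data relative to the uniform law is

$$L=1+\sum_P\operatorname{tr}(P\rho)\tilde\chi_P.\tag{7}$$

If $\mu=0$, some Pauli expectation does not affect the data, so we assume $\mu>0$. For $O_0=\sum_Po_PP$, define

$$g=(d+1)\sum_P\frac{o_P}{\mu_P}\tilde\chi_P,\qquad V(O)=\mathbb E_0g^2=(d+1)\sum_P\frac{o_P^2}{\mu_P}.$$

### 6.2 Derivation of the Variance Bound

**Theorem 6.1.** *For every state $\rho$, the estimator $g$ has mean $\operatorname{tr}(O_0\rho)$, and*

$$\operatorname{Var}[g]\le9\cdot4^{\sqrt\ell}\,V(O)\le\frac{14\cdot4^{\sqrt\ell}}\mu\operatorname{tr}(O_0^2).$$

*Hence $O(4^{\sqrt\ell}\mu^{-1}r\log(M/\delta))$ samples suffice.*

The 3-design calculation no longer applies, because the noise may correlate large values of $L$ with large values of $g^2$. Applying Cauchy–Schwarz directly also loses too much: for a Pauli observable without noise, $\mathbb E_0g^4=(d+1)V(O)^2$. We avoid this loss by centering $g^2$ separately for each circuit. The proof uses two lemmas, established in Appendices A.2 and A.3.

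**Lemma 6.2.** *For every integer $m\ge2$, $\ \mathbb E_0L^m\le2^{m(m-1)/2}$.*

**Lemma 6.3.** *Let $X=\sum_Px_PP$ be Hermitian and let $g_X=(d+1)\sum_Px_P\tilde\chi_P$. Then*

$$\mathbb E_0\big(g_X^2-\mathbb E_bg_X^2\big)^2\le24\operatorname{tr}(X^2)^2.$$

*Proof of Theorem 6.1.* The mean follows from (7) and orthogonality.

Write $V=V(O)$ and $H=g^2-\mathbb E_bg^2$. In this proof, norms of functions are taken under $\mathbb E_0$. The triangle inequality gives $\|H\|_1\le2V$. Apply Lemma 6.3 with $x_P=o_P/\mu_P$. Since $\operatorname{tr}(X^2)\le V/\mu$, it gives $\|H\|_2\le5V/\mu$.

For every $U$ we have $\mathbb E_bL=1$. Hölder's inequality, interpolation and Lemma 6.2 therefore give, for each integer $m\ge2$,

$$\mathbb E_0[Lg^2]=V+\mathbb E_0[LH]\le V+\|L\|_m\|H\|_1^{1-2/m}\|H\|_2^{2/m}\le V\big(1+5\cdot2^{(m-1)/2+2\ell/m}\big).$$

Choose $m\ge2$ with $2\sqrt\ell\le m\le2\sqrt\ell+2$. The exponent is then at most $2\sqrt\ell+\frac12$, and $1+5\sqrt2<9$. Finally, $V\le\frac32\operatorname{tr}(O_0^2)/\mu$, and Fact 2.4 gives the sample bound. ∎

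For example, suppose every circuit is error-free with probability at least $3/4$. Then $\mu\ge1/4$, and the noiseless sample bound holds up to a constant, whatever the stabilizer norms of the observables.

### 6.3 Optimality

**Proposition 6.4.** *Consider data from independent, uniformly random Clifford measurements.*

1. *Every unbiased single-round estimator of $\operatorname{tr}(O_0\rho)$ has variance at least $V(O)$ at $\rho=\mathbb I/d$.*
2. *If $r\ge9d$, every procedure needs $N\ge r\log(1/\delta)/(54\mu)$.*
3. *For every $n$ there is a noise model, with $\mu\to0$ as $n\to\infty$, for which every procedure needs $N\ge2^{\sqrt{2\ell}}/(3\mu)$, already for $M=B=1$ and $\varepsilon=\delta=1/3$.*

*Proof.* (1) By (7), an unbiased estimator $g'$ satisfies $\mathbb E_0g'=0$ and $\mathbb E_0[g'\tilde\chi_P]=o_P$. Apply Bessel's inequality.

(2) Choose $P$ with $\mu_P=\mu$, and let $a=3\sqrt{d/r}\le1$. The observable $\sqrt{B/d}\,P$ separates $(\mathbb I+aP)/d$ from $\mathbb I/d$ by $3\varepsilon$. The $\chi^2$-divergence per round is $a^2\mu/(d+1)\le9\mu/r$. Apply Fact 2.5.

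(3) Partition the non-identity Pauli strings into $d+1$ maximal commuting classes, one of which is the diagonal class. This is the standard construction of mutually unbiased bases. Let there be no error when $\mathcal S_U$ is one of these classes, and let $\nu_U$ be uniform otherwise.

Each class is drawn with probability $\theta=\prod_{j=1}^n(2^j+1)^{-1}$, so $\mu=(d+1)\theta$. By (7), the states $|0^n\rangle$ and $|1^n\rangle$ give the same outcome law unless the diagonal class is drawn. Estimating $|0^n\rangle\langle0^n|$ therefore requires $N\theta\ge1/3$, that is, $N\ge(d+1)/(3\mu)$. Finally, $1/\mu=\prod_{j=1}^{n-1}(2^j+1)\le2^{n^2/2}$, so $d\ge2^{\sqrt{2\ell}}$. ∎

## 7 Product Clifford Ensemble with Product Noise

Let $\mathcal E=\bigotimes_j\mathcal E_j$, where the single-qubit channel $\mathcal E_j$ has parameter $\kappa_j>0$. Apply independent single-qubit Clifford unitaries, and let $\hat\rho$ be the tensor product of the single-qubit shadows (3).

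**Proposition 7.1.** *Let $S$ be a nonempty set of qubits, and put $v_S=\prod_{j\in S}3/\kappa_j$.*

1. *For a Pauli string $P$ with support $S$, the estimator $\operatorname{tr}(P\hat\rho)$ is unbiased and has second moment $v_S$.*
2. *Let $\varepsilon\le1/6$. A protocol using product unitaries needs $N\ge v_S\log(1/\delta)/(108\varepsilon^2)$ to estimate all Pauli strings with support $S$. This holds even if it is adaptive and knows $S$.*

*Proof.* (1) Let $g_j$ be the factor of the estimator on qubit $j\in S$. Since Lemma 3.1 holds for all qubit states, it gives the operator identities

$$\mathbb E_U\sum_bg_j\,U^\dagger F_bU=P_j,\qquad\mathbb E_U\sum_bg_j^2\,U^\dagger F_bU=\frac3{\kappa_j}\mathbb I .$$

Take tensor products.

(2) Compare $\mathbb I/d$ with $(\mathbb I+3\varepsilon P)/d$. Under the first state, the outcome bits in a round are independent, with probabilities $w_{j,b_j}/2$. The likelihood ratio of the second state is

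$$1+3\varepsilon\prod_{j\in S}\operatorname{tr}(D_{j,b_j}U_jP_jU_j^\dagger)\ge\tfrac12 .$$

Averaged over $b_j$ and over $P_j\in\{X,Y,Z\}$, the square of the $j$-th factor equals $\kappa_j/3$. The argument of Lemma 4.2 now gives a $P$ for which the transcript divergence is at most $18\varepsilon^2N/v_S$. Apply Fact 2.5. ∎

For amplitude damping, the cost per qubit falls from $3/p^2$ in [2] to $3(2-p)/p$.

## 8 Concluding Remarks and Open Problems

We have shown that the sampling overhead of classical shadows is set by the purity of the noisy measurement. Several questions remain.

1. **Adaptivity for unbalanced channels.** Theorem 4.1 leaves a gap when $\mathcal E$ is unbalanced, $r<d$ and $\log M\gg sr$. We have not determined the adaptive complexity there.
2. **Unknown non-Pauli noise.** Theorem 5.1 attains $1/\bar\kappa$. How much calibration is needed to attain $1/\kappa$?
3. **General gate-dependent noise.** Section 6 requires known Pauli noise, and we do not claim that its estimator can be evaluated efficiently in general. Can these restrictions be removed?
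4. **Ancillas.** Extra qubits allow the state to be encoded before the noise acts. What is the optimal trade-off between ancillas and samples?

## A Deferred Proofs

### A.1 Proof of Lemma 4.3

Write $\sigma=\Xi\Xi^\dagger/\|\Xi\|_2^2$ as in Lemma 4.4. The Gaussian covariance estimate [20, Theorem 4.6.1], applied to the stacked real and imaginary parts of $\Xi$, gives

$$\mathbb E\|\Xi\Xi^\dagger-k\mathbb I\|_{\rm sp}^2\le C(d^2+dk).$$

The matrix $\|\Xi\|_2^2\,\sigma_0$ is the traceless part of $\Xi\Xi^\dagger-k\mathbb I$. Taking the traceless part at most doubles the spectral norm. Moreover, $\|\Xi\|_2$ is independent of $\sigma$, and $\mathbb E\|\Xi\|_2^4\ge d^2k^2$. Therefore

$$\mathbb E\|\sigma_0\|_{\rm sp}^2\le C\Big(\frac1{k^2}+\frac1{dk}\Big)\le\frac C{kq}.$$

Let $Y=\sigma-\sigma'$. The swap identity gives $\mathbb E\operatorname{tr}\sigma^2=(d+k)/(dk+1)$, so

$$\mathbb E\|Y\|_2^2=\frac{2(d^2-1)}{d(dk+1)}\ge\frac1k .$$

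Using $\|Y\|_2^2\le\|Y\|_1\|Y\|_{\rm sp}$ and Cauchy–Schwarz, we get $\mathbb E\|Y\|_1^2\ge cq/k$.

The function $\|Y\|_1$ is 2-Lipschitz in each of the two purifications. Lévy's inequality [20, Theorem 5.1.4], applied to each in turn, gives

$$\Pr\big[\,\big|\|Y\|_1-\mathbb E\|Y\|_1\big|\ge x\big]\le4e^{-cdkx^2}.$$

In particular, $\operatorname{Var}\|Y\|_1\le C/(dk)$.

If $dq$ exceeds a large absolute constant, it follows that $\mathbb E\|Y\|_1\ge c\sqrt{q/k}$. Then $\|Y\|_1$ exceeds half its mean except with probability $4e^{-cdq}$. Since $Y$ has rank at most $2q$, we have $\|Y\|_2\ge\|Y\|_1/\sqrt{2q}$, which proves the claim. For bounded $dq$, the claim holds after enlarging $C_1$. ∎

### A.2 Proof of Lemma 6.2

Exact moments of random stabilizer states are given in [21]. The bound we need has a short direct proof.

For fixed $U$, the function $L$ is a mixture of shifts of $b\mapsto d\langle b|U\rho U^\dagger|b\rangle$. By Jensen's inequality, it suffices to bound $\mathbb E(d\langle\phi|\rho|\phi\rangle)^m$ for a uniform stabilizer state $\phi$. Let $a_n$ be the maximum of this quantity over $n$-qubit states, with $a_0=1$.

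To sample $\phi$, choose a uniform signed non-identity Pauli operator $P$, and then a uniform stabilizer state in its $+1$ eigenspace. A Clifford unitary identifies this eigenspace with $n-1$ qubits. Let $x=\operatorname{tr}(P\rho)$, and let $\rho'$ be the normalized projection of $\rho$ onto the eigenspace (arbitrary if $x=-1$). Then

$$d\langle\phi|\rho|\phi\rangle=(1+x)\,\tfrac d2\langle\phi|\rho'|\phi\rangle .$$

The variable $x$ is symmetric, satisfies $|x|\le1$, and has $\mathbb Ex^2=(d\operatorname{tr}\rho^2-1)/(d^2-1)\le1/(d+1)$. So $\mathbb E(1+x)^m\le1+(2^{m-1}-1)/(d+1)$. By induction,

$$a_n\le\prod_{j=1}^n\frac{2^j+2^{m-1}}{2^j+1}\le\prod_{j\ge1}\frac{1+2^{m-1-j}}{1+2^{-j}}=\prod_{i=0}^{m-2}(1+2^i)\le2^{m(m-1)/2}.\qquad∎$$

### A.3 Proof of Lemma 6.3

Let $c_P=(d+1)x_P$ and $f=\sum_Pc_P\chi_P$, and fix $U$. For $P_1,\dots,P_4\in\mathcal S_U$,

$$\mathbb E_b[\chi_{P_1}\chi_{P_2}\chi_{P_3}\chi_{P_4}]=\operatorname{tr}(P_1P_2P_3P_4)/d.$$

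This vanishes unless the four strings are all equal, form two equal pairs, or are all distinct. Therefore

$$\mathbb E_bf^4=\alpha_U+3\omega_U+R_U,\qquad\alpha_U=\sum_{P\in\mathcal S_U}c_P^4,\qquad\omega_U=\sum_{\substack{P,P'\in\mathcal S_U\\P\ne P'}}c_P^2c_{P'}^2,$$

where $R_U$ collects the distinct quadruples.

*Removing the noise.* Put $f_e(b)=f(b\oplus e)$. The function $g_X^2$ is a convex combination of the products $f_ef_{e'}$. By Cauchy–Schwarz, each product has second moment at most $\mathbb E_bf^4$. Its mean has the form $\sum_{P\in\mathcal S_U}\pm c_P^2$, and the square of this mean is at least $\alpha_U-\omega_U$. Since variance is convex,

$$\operatorname{Var}_b[g_X^2]\le4\omega_U+R_U.\tag{8}$$

*Averaging over $U$.* There are $\prod_{i=1}^n(2^i+1)$ maximal commuting classes, and $\mathcal S_U$ is uniform among them. Hence two, respectively three, independent commuting strings all lie in $\mathcal S_U$ with probability

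$$\pi_2=\frac2{(d+1)(d+2)},\qquad\pi_3=\frac8{(d+1)(d+2)(d+4)}.$$

Because $\sum_Px_P^2=\operatorname{tr}(X^2)/d$,

$$\mathbb E\,\omega_U\le(d+1)^4\pi_2\operatorname{tr}(X^2)^2/d^2\le4\operatorname{tr}(X^2)^2.\tag{9}$$

In a distinct quadruple with nonzero trace, any three strings are independent and determine the fourth. Let

$$\Sigma=\frac1d\sum_{\substack{P_1,\dots,P_4\\\text{pairwise commuting}}}x_{P_1}x_{P_2}x_{P_3}x_{P_4}\operatorname{tr}(P_1P_2P_3P_4).$$

Terms with repeated strings are nonnegative, so $\mathbb E R_U\le(d+1)^4\pi_3\Sigma$.

*Bounding $\Sigma$.* From here on, include the identity string, with $x_{\mathbb I}=0$. Define $y_Q(P)=x_P\operatorname{tr}(XPQ)/d$ if $P$ commutes with $Q$, and $y_Q(P)=0$ otherwise. If $P_1$ and $P_2$ commute and $P_1P_2=\pm Q$, then $x_{P_1}x_{P_2}P_1P_2=y_Q(P_1)Q$.

A nonzero trace forces $P_3P_4=\pm Q$ as well. All four strings then commute exactly when $P_1$ and $P_3$ do. Let $\Omega_{PP'}$ be $1$ for commuting strings and $-1$ for anticommuting strings. We obtain

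$$\Sigma=\frac12\sum_Q\Big(\sum_Py_Q(P)\Big)^2+\frac12\sum_Qy_Q^{\mathsf T}\Omega\,y_Q .$$

Anticommuting pairs cancel in $X^2$, so $\sum_Py_Q(P)$ is the coefficient of $Q$ in $X^2$. The first sum therefore equals $\operatorname{tr}(X^4)/d\le\operatorname{tr}(X^2)^2/d$.

The matrix $\Omega$ is a $d^2\times d^2$ Hadamard matrix, so its spectral norm is $d$. The second sum is therefore at most $d(\sum_Px_P^2)^2=\operatorname{tr}(X^2)^2/d$.

Thus $\Sigma\le\operatorname{tr}(X^2)^2/d$, and

$$\mathbb ER_U\le\frac{8(d+1)^3}{d(d+2)(d+4)}\operatorname{tr}(X^2)^2\le8\operatorname{tr}(X^2)^2.$$

Together with (8) and (9), this proves the lemma. ∎

## References

1. H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. 16, 1050 (2020).
2. D. E. Koh and S. Grewal, *Classical shadows with noise*, Quantum 6, 776 (2022).
3. S. Chen, W. Yu, P. Zeng and S. T. Flammia, *Robust shadow estimation*, PRX Quantum 2, 030348 (2021).
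4. A. Hingane and D. E. Koh, *Real classical shadows with noise*, arXiv:2608.18935.
5. H.-C. Nguyen, *Shadow tomography with noisy readouts*, arXiv:2310.17328.
6. A. W. R. Smith, K. E. Khosla, C. N. Self and M. S. Kim, *Qubit readout error mitigation with bit-flip averaging*, arXiv:2106.05800.
7. A. J. Scott, *Tight informationally complete quantum measurements*, arXiv:quant-ph/0604049.
8. L. Innocenti et al., *Shadow tomography on general measurement frames*, arXiv:2301.13229.
9. H. Zhu, *Tomographic and Lie algebraic significance of generalized symmetric informationally complete measurements*, arXiv:1408.0560.
10. J. Cotler, W. Gong and I. Kannan, *Noisy quantum learning theory*, arXiv:2512.10929.
11. G. Liu, C. Qin, Z. Xu, X. Ma and Z.-W. Liu, *Can scrambling protect quantum state distinguishability under noise?*, arXiv:2606.02122.
12. E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, *A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors*, ISIT (2019).
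13. U. Keskin, J. Luo, M. Majid and M. Radzihovsky, *Tight lower bounds for state tomography with limited entanglement*, arXiv:2609.05718.
14. R. Brieger, M. Heinrich, I. Roth and M. Kliesch, *Stability of classical shadows under gate-dependent noise*, arXiv:2310.19947.
15. Q. Zhang, D. Qin, Z. You, F. Xu, J. Eisert and Y. Zhou, *Phase shadow: A noise-tolerant path to global quantum property estimation*, arXiv:2507.13237.
16. Z. Webb, *The Clifford group forms a unitary 3-design*, Quantum Inf. Comput. 16, 1379 (2016); H. Zhu, *Multiqubit Clifford groups are unitary 3-designs*, Phys. Rev. A 96, 062336 (2017).
17. B. Collins and P. Śniady, *Integration with respect to the Haar measure on unitary, orthogonal and symplectic group*, Commun. Math. Phys. 264, 773 (2006).
18. C. E. Mueller and F. B. Weissler, *Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the n-sphere*, J. Funct. Anal. 48, 252 (1982).
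19. M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, *Fast state tomography with optimal error bounds*, J. Phys. A 53, 204001 (2020).
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
21. D. Gross, S. Nezami and M. Walter, *Schur–Weyl duality for the Clifford group with applications*, Commun. Math. Phys. 385, 1325 (2021).
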